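# Sharp Bounds for Approximating Univariate Functions from Persistence Diagrams in Prescribed Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a function on $[0,1]$ can be recovered from its boundary values and its persistence diagrams in $k$ directions fixed in advance. For $1$-Lipschitz functions, the smallest possible worst-case uniform error is exactly $1/(2k+2)$. Only one set of directions attains it, and we give an explicit reconstruction formula for that set. For $\alpha$-Hölder functions with constant $1$, the optimal error has order $1/k$ for every $0<\alpha\le1$. Equally spaced angles attain this order if $\alpha>1/2$, but not if $\alpha<1/2$.

We also prove that two continuous functions whose diagrams agree for all slopes in a two-sided infinite arithmetic progression of step $h$ differ by at most $h/2$. This bound is sharp.

## Introduction

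The persistent homology transform records the sublevel set persistence diagram of a shape in every direction. It is injective on finite simplicial complexes and on compact definable sets [4, 12, 16]. Finitely many directions suffice for plane graphs in general position [2] and for complexes with bounded geometry and complexity [4]. Under separation hypotheses, plane graphs can also be recovered from noisy Euler curves [3].

Ferrà, Casacuberta and Pujol [10] use a few directional diagrams to approximate a function of one variable. Each diagram gives a family of parallel *critical lines*, and they locate extrema by intersecting lines from different families. They use three directions for piecewise linear functions and, building on Horwitz [14], five for smooth functions.

Two things can go wrong. A feature may be so flat that no chosen direction detects it. Also, critical lines from distant parts of the graph may be mistaken for one another, as happens with the quasi-multiple tangents of [10]. Admissibility and general position assumptions serve to exclude these cases.

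We ask how well *any* method can do without such assumptions, given $k$ directions fixed in advance and, as in [10], the boundary values. The first difficulty gives an elementary lower bound, by the same mechanism as the lost vertex of Fasy, Makarchuk, Micka and Millman [9, Theorem 12]. Our main result is that this lower bound is exactly the optimum for $1$-Lipschitz functions on $[0,1]$. The best worst-case error is
$$\frac1{2(k+1)},$$
and it is attained precisely when the critical lines have slopes $-1+2j/(k+1)$, for $1\le j\le k$ (Theorem 2.3). For these slopes, the second difficulty adds nothing to the worst case, however many critical points the function has. The reconstruction is read from the argument of an exponential sum over all critical lines, and no lines need to be matched.

We then extend the sharp estimate to all continuous functions, using an infinite arithmetic progression of slopes (Theorem 2.5). Finally, we show that $k$ suitable directions give an error of the optimal order $1/k$ on each Hölder ball of exponent $0<\alpha\le 1$ (Corollary 2.7). For comparison, $k$ point values give only the order $k^{-\alpha}$. We know of no earlier optimal error bounds for finitely many directions on classes with an unbounded number of critical points.

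Several tools are borrowed. Summing over the lines through a point is the idea behind Schapira's inversion formula [15]. Fast [8] studied functions with equal crossing numbers in finitely many directions. The cotangent summation in Proposition 2.1 is the device used to prove the Kusmin–Landau inequality [11]. Proposition 2.4 uses the taut string [6] as a simplification by persistence, in the spirit of [1]. The first step of Theorem 2.6 adapts a standard argument from irregular sampling [13].

## 1. Critical lines and unsampled slopes

Let $f\colon[0,1]\to\mathbb R$ be continuous, and write $f_m(x)=f(x)-mx$. For $0<\theta<\pi$, the height function on the graph of $f$ in the direction $e^{i\theta}$ equals $\sin\theta\cdot f_m$, where $m=-\cot\theta$. We therefore label directions by their slopes $m$, and let $\mathrm{Dgm}(f,m)$ be the zero-dimensional sublevel set diagram of $f_m$. A point $(\beta,\delta)$ of this diagram gives a *birth line* $y=\beta+mx$ and, if $\delta<\infty$, a *death line* $y=\delta+mx$. These are the critical lines of [10].

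Let $N_f(m,t)$ be the number of components of $\{f_m\le t\}$. For $s<t$, let $r_f(m;s,t)$ be the number of components of $\{f_m\le t\}$ that meet $\{f_m\le s\}$. If $s$ and $t$ avoid a countable set, then $r_f(m;s,t)$ is the number of diagram points with $\beta<s$ and $\delta>t$; see [5].

We say that $f$ *has slopes in* $[a,b]$ if $f_a$ is nondecreasing and $f_b$ is nonincreasing. For a Lipschitz function $\varphi$ and a continuous function $\psi$, the area formula [7] states that
$$\int\#\varphi^{-1}(t)\,\psi(t)\,dt=\int_0^1|\varphi'(x)|\,\psi(\varphi(x))\,dx.\tag{1.1}$$
Call $t$ *regular* for $\varphi$ if $\varphi^{-1}(t)$ is a finite subset of $(0,1)$ and $\varphi-t$ changes sign at each of its points. Almost every $t$ is regular, by (1.1) and because there are only countably many local extreme values. If $t$ is regular for $f_m$, then
$$2N_f(m,t)=\#f_m^{-1}(t)+\mathbf 1[f_m(0)<t]+\mathbf 1[f_m(1)<t],\tag{1.2}$$
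and $N_f(m,t)=r_f(m;t-\eta,t+\eta)$ for small $\eta>0$. Hence, for Lipschitz $f$ and almost every $t$, the number $N_f(m,t)$ counts the diagram points with $\beta<t<\delta$.

For $0<\alpha\le1$, let $\mathcal H^\alpha$ be the set of functions on $[0,1]$ with $|f(x)-f(x')|\le|x-x'|^\alpha$.

**Definition 1.1.** The *ambiguity* $A_\alpha(M)$ of a set of slopes $M$ is the supremum of $\|f-g\|_\infty$ over all $f,g\in\mathcal H^\alpha$ such that $f(0)=g(0)$, $f(1)=g(1)$, and $\mathrm{Dgm}(f,m)=\mathrm{Dgm}(g,m)$ for every $m\in M$.

The best worst-case uniform error of a reconstruction from these data is $A_\alpha(M)/2$. No method can do better, by the triangle inequality. The value is attained by taking, at each $x$, the midpoint of the range of values consistent with the data.

**Proposition 1.2.** *Suppose that $M$ does not meet $(a,b)$. If $0<w\le\frac12$ and $\max(|a|,|b|)\,(2w)^{1-\alpha}\le1$, then $A_\alpha(M)\ge(b-a)w$.*

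*Proof.* On $[0,2w]$, take the upper and lower boundaries of a parallelogram,
$$f(x)=\min\{bx,\ ax+(b-a)w\},\qquad g(x)=\max\{ax,\ bx-(b-a)w\},$$
and continue both by the constant $(a+b)w$. These functions belong to $\mathcal H^\alpha$ and differ by $(b-a)w$ at $x=w$. For $m\notin(a,b)$, the functions $f_m$ and $g_m$ are monotone on $[0,2w]$, have the same values at its ends, and coincide elsewhere. The components of their sublevel sets therefore correspond compatibly with inclusions, so the diagrams agree. ∎

Smoothness does not remove this obstruction. When $w=\frac12$, the two functions can be approximated uniformly by smooth ones with the same boundary values, slopes in $[a,b]$, and nowhere vanishing second derivatives.

Confusion between distant points is a separate obstruction. The zigzag with vertices $(0,0)$, $(\frac14,\frac14)$, $(\frac34,-\frac14)$, $(1,0)$ and its mirror image have the same diagram for $m=0$. That direction detects every interior vertex, yet the functions differ by $\frac12$. An upper bound has to control all rearrangements of this kind.

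## 2. Reconstruction theorems

### 2.1 The Lipschitz case

Fix $h>0$ and slopes $m_j=m_0+jh$ for $0\le j\le n$. Let $f$ have slopes in $[m_0,m_n]$. For $\lambda>0$ and any $t_0\ge\max f_m$, put
$$B_f(m,\lambda)=e^{i\lambda t_0}-i\lambda\int_{-\infty}^{t_0}N_f(m,t)e^{i\lambda t}\,dt=\sum_{(\beta,\delta)\in\mathrm{Dgm}(f,m)}\big(e^{i\lambda\beta}-e^{i\lambda\delta}\big),$$
where $e^{i\lambda\infty}$ means $0$. By (1.1) and (1.2),
$$B_f(m,\lambda)=\tfrac12\big(e^{i\lambda f_m(0)}+e^{i\lambda f_m(1)}\big)-\frac{i\lambda}2\int_0^1|f'-m|\,e^{i\lambda f_m}.\tag{2.1}$$
For $0<x<1$ and $0<\lambda<2\pi/h$, define
$$Z_f(x,\lambda)=\sum_{j=1}^{n-1}e^{i\lambda m_jx}B_f(m_j,\lambda)+\frac{e^{i\lambda(f(0)+m_0x)}}{1-e^{-i\lambda hx}}+\frac{e^{i\lambda(f(1)-m_n(1-x))}}{1-e^{-i\lambda h(1-x)}}.$$
The first term adds $e^{i\lambda\ell(x)}$ for each birth line $\ell$ and subtracts it for each death line. The other two terms depend only on the boundary values.

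**Proposition 2.1.** *For $0<x<1$ and $0<\lambda<2\pi/h$,*
$$\operatorname{Im}\big(e^{-i\lambda f(x)}Z_f(x,\lambda)\big)\le-\cot\frac{\lambda h}4<0.$$

*Proof.* For $s\in[0,1]\setminus\{x\}$, write
$$E_j(s)=e^{i\lambda(f(s)-f(x)-m_j(s-x))},\qquad\phi=\tfrac12\lambda h(s-x),\qquad c(s)=\cot\phi.$$
Then $0<|\phi|<\pi$, and
$$E_{j+1}=e^{-2i\phi}E_j,\qquad E_j'=i\lambda(f'-m_j)E_j,\qquad c'=-\frac{\lambda h}{2\sin^2\phi}<0.$$
Let $\sum''$ denote a sum over $0\le j\le n$ whose first and last terms are halved. Since $E_j+E_{j+1}=-ic\,(E_j-E_{j+1})$, we have
$${\sum}''E_j=-\tfrac i2\,c\,(E_0-E_n).\tag{2.2}$$

Fix $s$ at which $p=f'(s)$ exists, and let $E(m)$ be the piecewise linear function on $[m_0,m_n]$ with $E(m_j)=E_j(s)$. Its derivative jumps by $-4h^{-1}\sin^2\phi\;E_j$ at each interior node. Its derivatives at $m_0$ and $m_n$ are, respectively,
$$-h^{-1}(2\sin^2\phi+i\sin2\phi)E_0\quad\text{and}\quad h^{-1}(2\sin^2\phi-i\sin2\phi)E_n.$$
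Integrating $|p-m|$ against the second derivative of $E$, by parts, gives
$$-\frac{4\sin^2\phi}h{\sum}''|p-m_j|E_j=\frac{i\sin2\phi}h\big[(p-m_0)E_0+(p-m_n)E_n\big]-E_0-E_n+2E(p).$$
Set $U=\frac12(E_0+E_n)$ and $V(s)=E(p)$. After multiplication by $\lambda h/(4\sin^2\phi)$, this identity reads
$$-\lambda{\sum}''|f'-m_j|E_j=\big(c\,(U-1)\big)'-c'\,(V-1).$$

The number $V$ is a convex combination of two numbers of modulus one. Hence $\operatorname{Re}\big(-c'(V-1)\big)\le0$. Moreover, $\operatorname{Re}(U-1)=O((s-x)^2)$ because $f$ is Lipschitz, so $c\operatorname{Re}(U-1)\to0$ as $s\to x$. Taking real parts and integrating on each side of $x$, we obtain
$$-\lambda\operatorname{Re}\int_0^1{\sum}''|f'-m_j|E_j\le\big[c\operatorname{Re}U\big]_0^1-\big(c(1)-c(0)\big).\tag{2.3}$$

Let $W=e^{-i\lambda f(x)}\sum''e^{i\lambda m_jx}B_f(m_j,\lambda)$. Combining (2.1) and (2.3) with (2.2) at $s=0$ and $s=1$ yields
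$$\operatorname{Im}W\le\tfrac12c(1)\operatorname{Re}E_n(1)-\tfrac12c(0)\operatorname{Re}E_0(0)-\tfrac12\big(c(1)-c(0)\big).$$
Since $f_{m_0}$ is nondecreasing and $f_{m_n}$ is nonincreasing, the first and last terms of $W$ are $\frac12E_0(0)$ and $\frac12E_n(1)$. The identity $1/(1-e^{-iu})=\frac12(1-i\cot\frac u2)$ now shows that
$$e^{-i\lambda f(x)}Z_f=W+\tfrac i2c(0)E_0(0)-\tfrac i2c(1)E_n(1).$$
The imaginary part of this number is therefore at most $-\frac12(c(1)-c(0))=-\frac12(\cot u+\cot v)$, where $u=\lambda hx/2$ and $v=\lambda h(1-x)/2$. Finally, since $u+v<\pi$,
$$\cot u+\cot v=\frac{\sin(u+v)}{\sin u\,\sin v}\ge2\cot\frac{u+v}2=2\cot\frac{\lambda h}4.\qquad∎$$

The next estimate uses only the numbers of components, and it allows errors in them.

**Theorem 2.2.** *Let $f$ and $g$ have slopes in $[m_0,m_n]$ and the same boundary values, and put*
$$\varepsilon=h\sum_{j=1}^{n-1}\int|N_f(m_j,t)-N_g(m_j,t)|\,dt.$$
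*Then*
$$\|f-g\|_\infty^2\le\frac{h^2}4+\frac{\pi^2}8\,\varepsilon.$$

*Proof.* Let $H=\|f-g\|_\infty$. We may assume that $H>h/2$, and that $H$ is attained at $x\in(0,1)$. Choose $\lambda=\pi/H<2\pi/h$. Then $e^{-i\lambda f(x)}=-e^{-i\lambda g(x)}$, so Proposition 2.1 places $Z_f$ and $Z_g$ in opposite half-planes, and
$$2\cot\frac{\lambda h}4\le|Z_f(x,\lambda)-Z_g(x,\lambda)|\le\frac{\lambda\varepsilon}h.$$
The function $(1-u\cot u)/u^2$ has a power series with nonnegative coefficients, so $u\cot u\ge1-4u^2/\pi^2$ on $(0,\pi/2]$. Taking $u=\lambda h/4$ gives
$$\varepsilon\ge\frac8{\lambda^2}\,u\cot u\ge\frac8{\pi^2}\Big(H^2-\frac{h^2}4\Big).\qquad∎$$

**Theorem 2.3.** *Every set $M$ of $k$ slopes satisfies*
$$A_1(M)\ge\frac1{k+1},$$
*with equality if and only if $M=\{-1+2j/(k+1):1\le j\le k\}$.*

*Proof.* The set $M$ cuts $[-1,1]$ into at most $k+1$ intervals. The longest has length at least $2/(k+1)$, and strictly more unless $M$ is the stated set. Proposition 1.2 with $w=\frac12$ gives the lower bound, with strict inequality for every other set. For the stated set, apply Theorem 2.2 with $m_0=-1$, $n=k+1$, $h=2/(k+1)$ and $\varepsilon=0$. ∎

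**The phase algorithm.** By Proposition 2.1, $Z_f(x,\lambda)$ does not vanish for $0<\lambda<2\pi/h$. As $\lambda\to0$, the product $i\lambda Z_f(x,\lambda)$ tends to $1/(hx(1-x))>0$. Let $\Theta(x,\lambda)$ be the argument of $iZ_f(x,\lambda)$ that is continuous in $\lambda$ and tends to $0$ as $\lambda\to0$. The algorithm returns $\Theta(x,\lambda)/\lambda$.

The difference $\Theta(x,\lambda)-\lambda f(x)$ is a continuous argument of a curve in the open right half-plane, and it tends to $0$ with $\lambda$. Hence
$$\Big|\frac{\Theta(x,\lambda)}\lambda-f(x)\Big|<\frac\pi{2\lambda}.$$
Taking the upper limit of the output as $\lambda\to2\pi/h$ gives an error of at most $h/4$. For the slopes of Theorem 2.3, this is the optimal value $1/(2k+2)$.

### 2.2 The continuous case

The bound in Theorem 2.2 does not involve the Lipschitz constant. To exploit this, we approximate a continuous function by a Lipschitz function whose data are determined by the original diagrams.

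**Proposition 2.4.** *Let $f$ be continuous, let $\eta>0$, and let $a<0<b$ satisfy*
$$|f(x)-f(x')|\le2\eta+\min(-a,b)\,|x-x'|\quad\text{for all }x,x'.$$
*There is a function $S$ with slopes in $[a,b]$ such that*
$$\|S-f\|_\infty\le\eta,\qquad S(0)=\min f_a+\eta,\qquad S(1)=\min f_b+b+\eta,\tag{2.4}$$
*and such that, for each $m\in[a,b]$, we have $N_S(m,t)=r_f(m;t-\eta,t+\eta)$ for almost all $t$.*

*Proof.* The function
$$x\longmapsto\eta+\min_{x'}\big(f(x')+\max\{a(x-x'),\,b(x-x')\}\big)$$
has slopes in $[a,b]$ and satisfies (2.4). The set of functions with these properties is compact in the uniform norm, and the length of the graph is lower semicontinuous. Let $S$ be a member with the shortest graph.

Fix $m\in[a,b]$ and a regular value $t$ of $S_m$. We have
$$\{f_m\le t-\eta\}\subseteq\{S_m\le t\}\subseteq\{f_m\le t+\eta\}.$$
It suffices to prove that the first inclusion is surjective on components and the second is injective on components.

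Let $J$ be the interval between two consecutive points of $S_m^{-1}(t)$. Replacing $S$ by $t+mx$ on $J$ shortens the graph and preserves the slope bounds. It must therefore violate $\|S-f\|_\infty\le\eta$. If $S_m>t$ inside $J$, this means that $f_m>t+\eta$ somewhere in $J$, which proves injectivity. If $S_m<t$ inside $J$, it means that $f_m<t-\eta$ somewhere in $J$. This proves surjectivity, except for components containing $0$ or $1$.

Suppose that $S_m(0)<t$, and let $x'$ minimize $f_a$. The function $S_a$ is nondecreasing, and $S_a(x')\le f_a(x')+\eta=S_a(0)$. Thus $S$ has slope $a$ on $[0,x']$, and $S(x')=f(x')+\eta$. It follows that $x'$ lies in the component of $0$ and that $f_m(x')<t-\eta$. The endpoint $1$ is treated symmetrically. ∎

**Theorem 2.5.** *Let $h>0$ and $m_*\in\mathbb R$. If two continuous functions $f,g$ on $[0,1]$ have the same diagram for every slope in $m_*+h\mathbb Z$, then $\|f-g\|_\infty\le h/2$. Equality can occur.*

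*Proof.* Fix $\eta>0$. By uniform continuity, there are $a,b\in m_*+h\mathbb Z$ for which Proposition 2.4 applies to both $f$ and $g$. The resulting functions $S$ and $T$ have the same boundary values, because $\min f_m$ is the birth of the infinite bar. Also $N_S(m,\cdot)=N_T(m,\cdot)$ almost everywhere, for every slope of the progression in $[a,b]$. Theorem 2.2 gives $\|f-g\|_\infty\le h/2+2\eta$, and $\eta$ is arbitrary.

The functions in the proof of Proposition 1.2, with $a=m_*$, $b=m_*+h$ and $w=\frac12$, give equality. ∎

### 2.3 The Hölder case

A steep line can meet a Hölder graph only over a short interval. This allows large slopes to be sampled more sparsely.

**Theorem 2.6.** *Let $0<\alpha\le1$ and $\gamma>1$ satisfy $\gamma(1-\alpha)<1$. Let $h>0$, and suppose that*
$$\operatorname{dist}(m,M)\le h(1+|m|)^\gamma\quad\text{whenever }|m|\le2h^{1-1/\alpha}.$$
*Then $A_\alpha(M)\le Ch$, where $C$ depends only on $\alpha$ and $\gamma$.*

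*Proof.* Throughout, $C$ denotes constants depending only on $\alpha$ and $\gamma$. Let $f,g\in\mathcal H^\alpha$ have the same data, and write $\|f-g\|_\infty=4\eta>0$. Then $\eta\le\frac12$. We derive a contradiction if $\sigma=h/\eta$ is smaller than a suitable constant. Put
$$\kappa=1-\gamma(1-\alpha)\in(0,\alpha],\qquad\tau=\frac\kappa{2\gamma},\qquad L=\eta^{1-1/\alpha}\ge1,$$
and fix an integer $R\ge4/\kappa$. Note that $\eta L^{\gamma-1}=\eta^{\kappa/\alpha}\le1$.

For small $\sigma$, the hypothesis at $m=\pm\frac32L$ provides $a\in M\cap[-2L,-L]$ and $b\in M\cap[L,2L]$. Since $u^\alpha\le\eta+Lu$ for $u\ge0$, Proposition 2.4 applies to $f$ and $g$. It gives functions $S,T$ with the same boundary values, and with $N_S(m,\cdot)=N_T(m,\cdot)$ almost everywhere for $m\in M\cap[a,b]$. By monotonicity, this equality also holds for $m\notin(a,b)$. Choose $x_0\in(0,1)$ with $2\eta\le|S(x_0)-T(x_0)|\le6\eta$, and write $z=x-x_0$.

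**A test function.** Choose a real Schwartz function $\chi$ with compactly supported Fourier transform, such that $|\chi|\le1$, $\chi(0)=-1$ and $\chi(1)=1$. It can be obtained from any nonzero odd real Schwartz function with compactly supported transform, by normalizing and changing the variable affinely. Let $P$ be the odd polynomial with $P(1)=1$ whose derivative is proportional to $(1-u^2)^{R-1}$. Define
$$G(y)=P\Big(\chi\Big(\frac{y-S(x_0)}{T(x_0)-S(x_0)}\Big)\Big).$$
Then $|G|\le1$, $G(S(x_0))=-1$ and $G(T(x_0))=1$. Also, $G$ is a Schwartz function with spectrum in $[-C/\eta,C/\eta]$.

On $[-1,1]$ we have $1\pm P(u)\ge(1\pm u)^R/C$, and $P^{(j)}$ is divisible by $(1-u^2)^{R-j}$ for $1\le j\le R$. The chain rule therefore gives, for either sign,
$$\eta^n|G^{(n)}|\le C(1\pm G)^{1-n/R}\qquad(1\le n\le R).\tag{2.5}$$

Set $F^S_x(m)=|S'(x)-m|\,G''(S(x)-mz)$, and define $F_x^T$ likewise. By (1.1) and (1.2),
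$$D(m):=\int(N_S-N_T)(m,t)\,G''(t+mx_0)\,dt=\frac12\int_0^1\big(F_x^S(m)-F_x^T(m)\big)\,dx.$$
The function $D$ is Lipschitz, and it vanishes on $M$ and outside $(a,b)$.

**A lower bound for $\|D\|_1$.** Let $\ell_x^S=S(x)-S'(x)z$ be the height at $x_0$ of the tangent to $S$ at $x$, and define $\ell_x^T$ likewise. Put
$$q^S_x=1+G(\ell_x^S),\qquad q_x^T=1-G(\ell_x^T),\qquad Q=\int_0^1\frac{q_x^S+q_x^T}{z^2}\,dx.$$
Both $q_x^S$ and $q_x^T$ are nonnegative and $O(z^2)$, so $0\le Q<\infty$. Two integrations by parts give
$$\int_a^bF_x^S(m)\,dm=\frac{2q_x^S}{z^2}+\frac d{dx}\,\frac{G(S-az)+G(S-bz)+2}z.$$
The last quotient tends to $0$ as $z\to0$. The same formula holds for $T$, with $-q_x^T$ in place of $q_x^S$ and $-2$ in place of $+2$. We integrate in $x$ and subtract. Since the boundary values agree,
$$\|D\|_1\ge\int D=Q+\frac2{x_0(1-x_0)}\ge Q+8.\tag{2.6}$$

**Removing low frequencies.** For the integers $l\ge0$ with $2^l\le3L$, define
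$$I_l=\{m\in[a,b]:2^l\le1+|m|<2^{l+1}\},$$
$$I_l'=\{m:2^{l-1}\le1+|m|\le2^{l+2}\},\qquad I_l''=\{m:2^{l-2}\le1+|m|\le2^{l+3}\}.$$
The sets $I_l$ cover $[a,b]$. Each point of $I_l$ is within $d_l=h2^{\gamma(l+1)}$ of a zero of $D$, and
$$\sum_ld_l2^{-l}\le C\sigma\eta^{\kappa/\alpha}.\tag{2.7}$$
For small $\sigma$, it follows that $\int_{I_l}|D|\le2d_l\int_{I_l'}|D'|$.

Fix a Schwartz function $K$ whose Fourier transform equals $1$ on $[-2,2]$. Let $\rho_l=\Lambda d_l$, with $\Lambda=4+48\|K'\|_1$, and set
$$K_l(m)=\rho_l^{-1}K(m/\rho_l),\qquad\mathcal P_lF=\rho_l\,(F'-K_l*F').$$
The distance from $I_l'$ to the complement of $I_l''$ is at least $2^{l-2}$. Moving the derivative onto $K_l$, we get
$$2d_l\int_{I_l'}|K_l*D'|\le\frac{2\|K'\|_1}\Lambda\int_{I_l''}|D|+Cd_l2^{-l}\|D\|_1.$$
Each point belongs to at most six of the sets $I_l''$. By (2.7), the right-hand sides add up to at most $\frac12\|D\|_1$ when $\sigma$ is small. Consequently,
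$$\|D\|_1\le\sum_l\int_{I_l'}|\mathcal P_lD|\le\int_0^1\sum_l\int_{I_l'}\big(|\mathcal P_lF_x^S|+|\mathcal P_lF_x^T|\big)\,dm\,dx.\tag{2.8}$$

We estimate the terms for $S$ and drop the superscript, since those for $T$ are treated identically. Call $(x,l)$ *near* if $2^l\le64|z|^{\alpha-1-\tau}$, and *far* otherwise.

**Near pairs.** Let $v_\xi(m)=|m|e^{i\xi m}$ and $u_\xi=v_\xi'-K*v_\xi'$. For $|\xi|\le1$, convolution with $K$ fixes $(1+i\xi m)e^{i\xi m}$. Hence
$$u_\xi(m)=\int K(m-v)\,(\operatorname{sgn}m-\operatorname{sgn}v)\,(1+i\xi v)e^{i\xi v}\,dv.$$
The integrand vanishes unless $|m-v|=|m|+|v|$. Thus each derivative $\partial_\xi^nu_\xi$ is bounded in $L^1$, uniformly for $|\xi|\le1$.

By Fourier inversion, $G''(\ell_x+y)=\int e^{i\lambda y}\,d\mu(\lambda)$. Here $\mu$ is supported in $[-C/\eta,C/\eta]$, has total variation at most $C\eta^{-2}$, and satisfies $\int(i\lambda)^n\,d\mu=G^{(n+2)}(\ell_x)$. With $p=S'(x)$, we have
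$$\mathcal P_lF_x(m)=\rho_l\int u_{-\rho_l\lambda z}\Big(\frac{m-p}{\rho_l}\Big)\,d\mu(\lambda).$$
For a near pair, the number $s_l=\rho_l|z|/\eta$ is at most $C\sigma|z|^{\kappa/2}$. In particular, $|\rho_l\lambda z|\le1$ on the support of $\mu$ when $\sigma$ is small. Expand $u_\xi$ at $\xi=0$, with a Taylor remainder of order $R-2$. Together with (2.5), this gives
$$\|\mathcal P_lF_x\|_1\le\frac C{z^2}\Big(\sum_{n=2}^{R-1}s_l^n\,\eta^n|G^{(n)}(\ell_x)|+s_l^R\Big)\le\frac C{z^2}\sum_{n=2}^Rs_l^n\,q_x^{1-n/R}.$$
The numbers $s_l$ grow geometrically with $l$. By Young's inequality and $R\kappa\ge4$, the sum over all near $l$ is at most
$$C\sigma^2\,\frac{q_x+|z|^{R\kappa/2}}{z^2}\le C\sigma^2\Big(\frac{q_x}{z^2}+1\Big).$$
Near pairs therefore contribute at most $C\sigma^2(Q+1)$ to (2.8).

**Far pairs.** Here $2^l>64$, and the bound $2^l\le3L$ forces $|z|>\eta^{1/\alpha}$. Hence $|S(x)-S(x_0)|\le|z|^\alpha+2\eta\le3|z|^\alpha$. For $m\in I_l''$ we have $|mz|\ge2^{l-3}|z|\ge8|z|^{\alpha-\tau}$, so
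$$|S(x)-mz-S(x_0)|\ge5|z|^{\alpha-\tau}\ge\eta^{1-\tau/\alpha}.$$
Fix an integer $\nu\ge3/\tau$. The rapid decay of $G$ and its derivatives at scale $\eta$ gives
$$|F_x'(m)|\le CL\eta^{-3+\nu\tau/\alpha}\qquad(m\in I_l'').$$
On the whole line we have $|F_x'(m)|\le C\eta^{-3}(L+|m|)$.

By (2.7), $\rho_l2^{-l}\le\eta^{\tau/\alpha}$ for small $\sigma$. The rapid decay of $K$ then gives $|K_l*F_x'|\le CL\eta^{-3+\nu\tau/\alpha}$ on $I_l'$. Since $\sum_l\rho_l2^l\le C\sigma L^2$, far pairs contribute at most
$$C\sigma L^3\eta^{-3+\nu\tau/\alpha}=C\sigma\,\eta^{(\nu\tau-3)/\alpha}\le C\sigma.$$

Combining these estimates with (2.6) and (2.8), we obtain $Q+8\le C\sigma(Q+1)$. This is impossible for small $\sigma$. ∎

**Corollary 2.7.**

1. *For every $0<\alpha\le1$ there is a constant $C_\alpha$ such that, for all $k\ge1$,*
$$\frac1{k+1}\le\inf_{|M|=k}A_\alpha(M)\le\frac{C_\alpha}k.$$
2. *Let $M_k$ correspond to the angles $j\pi/(k+1)$, for $1\le j\le k$. If $\alpha>\frac12$, then $A_\alpha(M_k)=O(1/k)$. If $\alpha<\frac12$, then $A_\alpha(M_k)\ge\frac14(2k+2)^{-\alpha/(1-\alpha)}$, which is not $O(1/k)$.*
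3. *If $M$ is finite and $h$ is the length of the longest interval in $[-1,1]\setminus M$, then $h/2\le A_1(M)\le Ch$ for an absolute constant $C$.*

*Proof.* Since $A_\alpha\le2$, the upper bounds in the first two parts need only be checked for large $k$.

(1) The lower bound follows from Theorem 2.3, because $\mathcal H^1\subseteq\mathcal H^\alpha$. For the upper bound, put $r=1/\alpha$ and $n=\lceil k/2\rceil\ge3$, and let $M$ contain the $2n-1$ slopes
$$\pm\big((n/j)^r-1\big),\qquad1\le j\le n.$$
If $m$ lies between two consecutive slopes of this list, their difference is at most $h(1+|m|)^{1+\alpha}$, with $h=r2^{r+1}/n$. The largest slope is $n^r-1\ge2h^{1-r}$. Apply Theorem 2.6 with $\gamma=1+\alpha$.

(2) If $m$ lies between two consecutive slopes of $M_k$, their difference is at most $h(1+m^2)$, with $h=4\pi/(k+1)$. The extreme slopes are $\pm\cot\frac\pi{k+1}$. For $\alpha>\frac12$ and large $k$, they exceed $2h^{1-1/\alpha}$ in absolute value, so Theorem 2.6 applies with $\gamma=2$. For $\alpha<\frac12$, apply Proposition 1.2 with $a=k+1$, $b=2a$ and $2w=b^{-1/(1-\alpha)}$.

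(3) The lower bound is Proposition 1.2. For functions in $\mathcal H^1$, the boundary values determine all diagrams with $|m|\ge1$. Add these slopes to $M$, and apply Theorem 2.6 with $\alpha=1$ and $\gamma=2$. ∎

## 3. Discussion

Theorem 2.3 gives the exact limit for any refinement of the method of [10] that fixes its directions in advance and is judged by worst-case uniform error. On $1$-Lipschitz functions on $[0,1]$ with known boundary values, the best error is $1/8$ with three directions and $1/12$ with five. For Lipschitz constant $L$ on an interval $[a,b]$, rescaling gives $L(b-a)/(2k+2)$. The lower bound holds for complete diagrams, whereas the phase algorithm ignores how births are paired with deaths. The pairing therefore does not improve the optimal error on this class.

The range of $\gamma$ in Theorem 2.6 cannot be extended to $\gamma(1-\alpha)>1$. In that case, the complement of the interval $(a,2a)$ with $a=h^{-1/(\gamma-1)}$ satisfies the gap condition. By Proposition 1.2, its ambiguity is at least $\frac14(2a)^{-\alpha/(1-\alpha)}$, which is not $O(h)$ as $h\to0$. We have not settled the borderline case $\gamma(1-\alpha)=1$, which includes equally spaced angles for $\alpha=\frac12$. Nor do we know the best constant in part (3) of Corollary 2.7.

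Our lower bounds do not apply when each direction is chosen after seeing the earlier diagrams. For such methods, the same construction gives a weaker bound. After $k$ queries about $x^2-x$, some interval $(a,b)\subseteq[-1,1]$ of length at least $2/(k+1)$ contains no queried slope. The arc of the parabola with slopes in $[a,b]$ can be replaced by either boundary of the corresponding parallelogram without changing any answer. The two resulting $1$-Lipschitz functions differ by $(b-a)^2/4\ge(k+1)^{-2}$.
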